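# Randomized Quasi-dynamic Control of a Two-Road Intersection Has Quasi-polynomial Minimax Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study traffic light control at a two-road intersection whose controller cannot see a queue beyond a threshold $S$. The model is a slotted flow model without lost time, in which discharge rates are observed and vary in $[r,1]$. Traffic is exogenous and need not be stationary. We assume that some schedule, possibly clairvoyant, keeps each queue at most $\sigma$ while leaving a fraction $\varepsilon$ of every slot unused. For fixed $r$, we construct a randomized controller, using one threshold detector, whose expected backlog is at most $(\sigma+S)\exp(O(\log^2(1/\varepsilon)))$ as $\varepsilon\to0$. We also prove that the order of the exponent is optimal. If $r<1$ and $\sigma\ge10S$, there is a random traffic process under which every controller with such sensing has mean backlog $\sigma\exp(\Omega(\log^2(1/\varepsilon)))$, even if it knows the law of the traffic. Exact vehicle counts give $O(\sigma/\varepsilon)$. In this model, threshold sensing therefore loses no capacity, but its worst-case congestion cost is superpolynomial.

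## I. Introduction

A traffic-responsive signal must divide GREEN time among queues which it usually cannot measure. Geng and Cassandras [1] proposed *quasi-dynamic* control for this version of the Traffic Light Control (TLC) problem. Their controller uses timers and one bit per road, which indicates whether the queue has reached a threshold. Its parameters are tuned on line by Infinitesimal Perturbation Analysis (IPA), with no statistical model of the arrival or discharge rates. The approach has been extended to adjustable thresholds [2] and to networks [3], and its benefits have been assessed by simulation. This leaves a basic question: when traffic changes arbitrarily, how much is lost by replacing vehicle counts with thresholds?

The problem with counts is well understood. Max-weight and max-pressure control stabilize every demand in the interior of the capacity region [4], [5]; see [6] for a recent survey. Stability is also known for adversarial arrivals and service rates [7], [8], and for unknown service rates under restrictions on their variation [9]. The closest results without counts come from wireless scheduling. Haritha and Singh [10] give throughput-optimal rules based on threshold crossings and channel states. Mohan, Gopalan and Kumar [11] give throughput-optimal single-bit rules for a class of conflict graphs. These works concern fixed stochastic traffic models. To our knowledge, the best backlog attainable with threshold sensing under general exogenous traffic has not been determined.

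In this paper we determine it, up to a constant factor in the exponent, for a slotted version of the intersection in [1]. With spare capacity $\varepsilon$ and burst size $\sigma$, the answer is
$$\sigma\,(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}.$$
The upper bound uses randomization and a single detector. The lower bound requires time-varying discharge rates and bursts that can reach well past the detectors. It covers controllers with unlimited memory which see everything between the stop line and the detectors. In particular, no tuning of a threshold rule from these observations, by IPA or otherwise, can guarantee polynomial backlog.

Several tools are borrowed. The traffic class is of the adversarial type used in [7], [8]. The controller is a tree of Exp3 learners [12], [13]; trees of learners on separated time scales appear in work on swap regret [14], [15]. We compare averages of a fixed sequence at consecutive scales, as Drucker does [16]. We also use Radzik's observation that a Newton step reduces the product of a function and its slope [17].

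Section II gives the model and the two theorems. Section III constructs the controller and proves the upper bound. Section IV proves the lower bound, and Section V discusses the limitations.

## II. Problem Formulation

Two roads compete for one intersection. As in [1], turning flows and lost time are not modeled. Time is divided into slots $t=0,1,\ldots$, and traffic is measured in units of the largest possible discharge per slot. Logarithms are natural unless a base is shown.

### A. Quasi-dynamic Control

Let $x_i(t)$ be the content of queue $i\in\{1,2\}$ at the start of slot $t$. In this slot, road $i$ has discharge rate $\beta_i(t)\in[r,1]$, where $0<r\le1$. It receives a GREEN fraction $u_i(t)\ge0$, with $u_1(t)+u_2(t)\le1$, and releases an amount $d_i(t)$.

Fix a threshold $S\ge1$. A *quasi-dynamic controller* chooses $u(t)$ as a measurable function of its private coins and of
$$\beta_i(s),\quad \min\{x_i(s),S\}\quad(s\le t),\qquad\qquad d_i(s)\quad(s<t).$$
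This broad definition strengthens the lower bound. The controller of Section III observes only the discharge rates and the bit $\mathbf 1\{x_1(t)\ge S\}$. It gives each slot entirely to one road, so a slot acts as a minimum GREEN time.

### B. System Dynamics

Let $\alpha_i(t)\ge0$ be the arrivals in slot $t$. Starting from $x(0)=0$,
$$d_i(t)=\min\{\beta_i(t)u_i(t),\ x_i(t)+\alpha_i(t)\},\qquad x_i(t+1)=x_i(t)+\alpha_i(t)-d_i(t).\tag{1}$$

Fix $\varepsilon\in(0,1)$ and $\sigma\ge0$. The traffic $(\alpha,\beta)$ is a random process independent of the controller's coins. It is *admissible* if, on every sample path, there are numbers $v_i(t)\ge0$ such that
$$v_1(t)+v_2(t)\le1-\varepsilon,\qquad \sum_{t\in I}\big(\alpha_i(t)-\beta_i(t)v_i(t)\big)\le\sigma\tag{2}$$
for all $t$, both roads and every finite interval $I$. The *reference schedule* $v$ may depend on the entire path and is unknown to the controller.

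Let $y_i(t)$ and $a_i(t)$ be the queue contents and departures obtained by using $v$ in (1). Then
$$0\le y_i(t)\le\sigma,\qquad 0\le a_i(t)\le\beta_i(t)v_i(t),\tag{3}$$
and $x_i-y_i$ changes by $a_i(t)-d_i(t)$ in slot $t$.

### B. Objective Function

The cost is the mean queue content of [1], with unit weights:
$$\mathcal J_T=\frac1T\sum_{t<T}E[x_1(t)+x_2(t)].$$
Let $\mathcal J^*(\varepsilon)$ be the infimum, over quasi-dynamic controllers, of the supremum of $\limsup_T\mathcal J_T$ over admissible traffic.

**Theorem 1.** *There is a randomized quasi-dynamic controller, depending only on $r,\varepsilon,\sigma,S$, such that for every admissible traffic and every $t$,*
$$E[x_1(t)+x_2(t)]\le(\sigma+S)\exp\Big(C\log^2\frac{2}{r\varepsilon}\Big).$$
*Here $C$ is an absolute constant.*

**Theorem 2.** *Let $r<1$ and $\sigma\ge10S$. For every $\varepsilon$ below a positive constant depending only on $r$, there is an admissible traffic under which every quasi-dynamic controller satisfies*
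$$\liminf_{T\to\infty}\mathcal J_T\ge\sigma\exp\Big(\frac1{80}\log^2\frac1\varepsilon\Big).$$

Thus, for fixed $r<1$ and $\sigma\ge10S$,
$$\log\big(\mathcal J^*(\varepsilon)/\sigma\big)=\Theta\big(\log^2(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

For comparison, we recall the standard bound with exact counts. Serve the road with the larger $\beta_ix_i$, call this maximum $\Pi$, and put $\zeta_i=x_i-y_i+\sigma$. Then $x\cdot d\ge\Pi-1$ and $x\cdot a\le(1-\varepsilon)\Pi$. Hence $\frac12\|\zeta\|^2$ increases by at most $\sigma+2-\varepsilon r\max_ix_i$ per slot, and the backlog is always $O((\sigma+1)/(r\varepsilon))$.

## III. A Multi-scale Controller

We condition on the traffic throughout this section, so all expectations are over the controller's coins. We write $d=d_1$ and $a=a_1$.

### A. Bandit review

In each of $D$ rounds, a learner selects one of $n$ arms and observes only that arm's loss. The loss vector $\phi_b\in[0,1]^n$ of round $b$ may depend on earlier rounds and on independent randomness, but not on the current selection $I_b$. The Exp3 algorithm satisfies, for every fixed arm $i$,
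$$E\sum_b\phi_b(I_b)\le E\sum_b\phi_b(i)+\sqrt{2Dn\log n};\tag{4}$$
see [13, Theorem 3.1].

### B. Control policy

Discharging one unit from road 1 uses time in which road 2 could discharge $c(t)=\beta_2(t)/\beta_1(t)$ units. We regard $c(t)$ as a price and round it to a *level*:
$$G=\Big\lceil\frac8{\varepsilon r^2}\Big\rceil,\qquad \lambda(t)=\lceil rG\,c(t)\rceil\in\{1,\ldots,G\}.$$
Set $K=\lceil1000\log(4G)\rceil$, and let $J$ be the least integer with
$$G^{3/2}\,33^K\,0.95^{J-1}\le\tfrac14.\tag{5}$$
Thus $J=O(\log G)$. Put
$$D=16J^2G^4,\qquad L_j=\lceil\sigma+S\rceil\,D^{J+2-j}\quad(0\le j\le J+2).$$
A *$j$-block* is an interval $[nL_j,(n+1)L_j)$ with $n$ an integer. A $0$-block is called a *frame*.

The controller maintains integer *price limits*
$$G=h_0\ge h_1\ge\cdots\ge h_J=0,$$
where $h_j$ is constant on each $j$-block. It also keeps a timer $z(t)$, equal to $0$ if $x_1(t)<S$ and to $z(t-1)+1$ otherwise. It follows three rules.

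- The limit in force is $p(t)=h_j$, where $j$ is the least index in $\{0,\ldots,J-1\}$ with $z(t)\ge L_{j+2}$. If there is no such index, $p(t)=0$.
- Road 1 is GREEN if $\lambda(t)\le p(t)$. Otherwise road 2 is GREEN.
- For $j\le J-2$, each $j$-block runs a fresh copy of Exp3 with arms $\{0,\ldots,h_j\}$. Its $D$ rounds are its $(j+1)$-blocks, and the selected arm is $h_{j+1}$.

To specify the losses, define for $0\le\ell\le G$
$$M_t(\ell)=\beta_1(t)\mathbf 1\{\lambda(t)\le\ell\},\qquad m_t(\ell)=\big(M_t(\ell)-d(t)\big)^+.$$
Road 1 is served only when $x_1\ge S\ge1$, so $d(t)=M_t(p(t))$. The quantity $m_t(\ell)$ is the service *missed* at levels up to $\ell$, and the controller can compute it. The learner of a $j$-block uses as its loss in round $b$
$$\frac1{GL_{j+1}}\sum_{t\in b}\sum_{\ell=1}^{h_j}m_t(\ell)\in[0,1].\tag{6}$$

For $0\le j\le J$, the first rule gives
$$z(t)\ge L_{j+2}\ \Rightarrow\ p(t)\ge h_j,\qquad\qquad z(t)<L_{j+1}\ \Rightarrow\ p(t)\le h_j.\tag{7}$$

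### C. Missed service

Let $Y_t(\ell)=M_t(\ell)-a(t)\in[-1,1]$. This is nondecreasing in $\ell$, and $Y_t(\ell)^+$ is the service missed by the reference schedule. We will show that the controller misses hardly more.

**Lemma 1.** *Let $0\le j<J$, and let $b$ be a $(j+1)$-block on which $h_j=h$ and $h_{j+1}=h'$. Let $N^b(\ell)$ and $P^b(\ell)$ be the sums, over the $(j+3)$-blocks $e\subset b$, of the positive and negative parts of $\sum_{t\in e}Y_t(\ell)$. For any state at the start of $b$, any values of the other limits, and $h'<\ell\le h$,*
$$\sum_{t\in b}m_t(\ell)\le\min\{N^b(h),\ N^b(\ell)+P^b(h')\}+7L_{j+2}.$$

*Proof:* Let $t_0<\cdots<t_n$ be the slots of $b$ with $z=0$, and let $I=[t_0,t_n)$. If there are no such slots, let $I$ be empty. At most $2L_{j+2}$ slots of $b\setminus I$ have $z<L_{j+2}$. In its other slots, $m_t(\ell)=0$ by (7). It remains to consider $I$.

Between any two slots with $z=0$, (3) gives
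$$\Big|\sum\big(d(t)-a(t)\big)\Big|\le S+\sigma\le L_{j+3}.\tag{8}$$
On $I$ we have $z<L_{j+1}$, so $d(t)\le M_t(h)$. Using (8) and discarding two incomplete $(j+3)$-blocks,
$$\sum_Im_t(\ell)\le\sum_I\big(M_t(h)-d(t)\big)\le N^b(h)+3L_{j+3}.$$
Similarly,
$$\sum_Im_t(\ell)=\sum_I\big(M_t(\ell)-d(t)\big)+\sum_I\big(d(t)-M_t(\ell)\big)^+\le N^b(\ell)+3L_{j+3}+\sum_I\big(d(t)-M_t(h')\big)^+.$$

By (7), only cycles $[t_i,t_{i+1})$ longer than $L_{j+2}$ contribute to the last sum. There are at most $D$ of them. In each, $d(t)\ge M_t(h')$ after the first $L_{j+3}$ slots. By (8), the cycle contributes at most $-\sum Y_t(h')+2L_{j+3}$, the sum being over that cycle. After discarding two incomplete blocks per cycle, the last sum is at most $P^b(h')+4DL_{j+3}$. The errors total at most $6L_{j+2}+3L_{j+3}\le7L_{j+2}$. ∎

Now fix a frame. For a function $f$ of the slot, let $\langle f\rangle_j$ be its average over the $j$-block containing that slot. For $j>J+2$, set $\langle f\rangle_j=\langle f\rangle_{J+2}$. These operators are conditional expectations for a uniformly chosen slot of the frame. Define
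$$n_j(\ell)=\big(\langle Y(\ell)\rangle_j\big)^+,\qquad N_j(\ell)=\langle n_{j+3}(\ell)\rangle_j,\qquad P_j(\ell)=\big\langle(\langle Y(\ell)\rangle_{j+3})^-\big\rangle_j,$$
$$C_j(h,h')=\sum_{\ell=h'+1}^h\min\{N_j(h),\ N_j(\ell)+P_j(h')\}.$$
Here $N_j$ is nondecreasing in $\ell$ and $P_j$ is nonincreasing.

A *plan* is a sequence of integer-valued functions $G=h^*_0\ge\cdots\ge h^*_J=0$ on the frame such that $h^*_{j+1}$ is constant on each $j$-block. It may depend on all the traffic in the frame. Its *cost* is
$$\Big\langle\sum_{j<J}C_j(h^*_j,h^*_{j+1})\Big\rangle_0.$$

**Lemma 2.** *Given any history before the frame, $E\sum_{\ell=1}^G\langle m(\ell)\rangle_0$ is at most the cost of any plan plus $1$.*

*Proof:* Let $\delta=7G/D+2G^2/\sqrt D$, so that $J\delta\le1$. We prove the following by backward induction on $j$. If a $j$-block is run with $h_j=h_j^*$, from any state and with any higher limits, then on that block
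$$E\sum_{\ell=1}^{h^*_j}\langle m(\ell)\rangle_j\le\Big\langle\sum_{i=j}^{J-1}C_i(h^*_i,h^*_{i+1})\Big\rangle_j+(J-j)\delta.$$
For $j=J-1$, this follows by summing Lemma 1, since a sum of minima is at most the minimum of the sums.

Let $j\le J-2$. Before each round, draw the coins that the deeper learners will use in it. This defines the loss (6) of every arm, starting from the actual state, so (4) applies. Compare with the fixed arm $h^*_{j+1}$.

The levels up to $h^*_{j+1}$ in that arm's loss are bounded by the induction hypothesis, which holds from every state. By Lemma 1, its remaining levels contribute at most $C_j(h^*_j,h^*_{j+1})+7G/D$ per slot. The regret in (4) contributes at most $G\sqrt{2(G+1)\log(G+1)/D}\le2G^2/\sqrt D$ per slot. This completes the induction, and $j=0$ gives the lemma. ∎

### D. Existence of a good plan

A plan that descends one level at a time costs no more than the reference schedule misses, but it needs $G$ time scales. The next lemma shows that $O(\log G)$ scales suffice.

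**Lemma 3.** *Some plan has cost at most $\sum_{\ell=1}^G\langle Y(\ell)^+\rangle_0+1$.*

*Proof:* We construct $K$ plans which descend one behind another. A plan that passes a level at a coarse scale saves cost, because averaging reduces $Y^+$. In a weighted average of the plans, these savings will pay for the large steps of the plans behind.

**(1)** *A discounted profile.* Let $\theta=0.97$ and $\omega=0.999$. Define
$$\Delta_i=\langle n_{i+1}\rangle_i-n_i\ge0,\qquad Q_j=(1-\theta)\sum_{i\ge0}\theta^i\langle n_{j+3+i}\rangle_j.$$
Note that $\Delta_i=0$ for $i\ge J+2$. The function $Q_j(\ell)$ is nondecreasing in $\ell$, with $Q_j(0)=0$, and
$$N_j\le Q_j\le1,\qquad\langle Q_{j+1}\rangle_j\le Q_j/\theta.\tag{9}$$
Since either $n_j=0$ or $P_j=N_j-n_j$, we also have
$$\min\{Q_j,P_j\}\le Q_j-n_j\le\theta^{-2}\sum_{i\ge j}\theta^{i-j}\langle\Delta_i\rangle_j.\tag{10}$$

**(2)** *The plans.* Set $h_0^k=G$ for $0\le k<K$, and set $h_j^K=0$ for all $j$. Given $h_j^0\ge\cdots\ge h_j^K$, put
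$$\iota_j(\ell)=\#\{k:h_j^k\ge\ell\},\qquad F_j(h)=\sum_{\ell=1}^h\theta^{\iota_j(\ell)}Q_j(\ell).$$
For $j\le J-2$, $k<K$ and $h=h_j^k$, take the damped Newton step
$$s=\frac{F_j(h)}{4\theta^{k+1}Q_j(h)},\qquad h'=h_{j+1}^k=\max\{h_j^{k+1},\ h-\lceil s\rceil\},\tag{11}$$
with $s=0$ if $Q_j(h)=0$. Finally, set $h_J^k=0$.

The ordering is preserved, and $h^0,\ldots,h^{K-1}$ are plans. Every level in $(h',h]$ has $\iota_j=k+1$. No plan passes the previous position of the one ahead, so
$$\iota_j-1\le\iota_{j+1}\le\iota_j\qquad(j\le J-2).\tag{12}$$

**(3)** *The last step is cheap.* Let $\Psi_j(h)=\sqrt{Q_j(h)F_j(h)}$ and $Z_j=\sum_{k<K}32^k\Psi_j(h_j^k)$.

Suppose that $Q_j(h)>0$ and $h'=h-\lceil s\rceil$ in (11), and put $q=Q_j(h')/Q_j(h)$. Then $F_j(h')\le(1-q/4)F_j(h)$, and $q(1-q/4)\le3/4$. In all cases, therefore,
$$\Psi_j(h_{j+1}^k)\le\tfrac{\sqrt3}2\Psi_j(h_j^k)+\Psi_j(h_j^{k+1}).$$
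Both $h_{j+1}^k$ and $\iota_{j+1}$ are constant on $j$-blocks. By Cauchy–Schwarz, (9) and (12),
$$\langle\Psi_{j+1}(h_{j+1}^k)\rangle_j\le\theta^{-3/2}\Psi_j(h_{j+1}^k).$$
It follows that
$$\langle Z_{j+1}\rangle_j\le\theta^{-3/2}\Big(\frac{\sqrt3}2+\frac1{32}\Big)Z_j\le0.95\,Z_j.$$
Now $Z_0\le32^K\sqrt G$, and $Q_j\le\theta^{-K/2}\Psi_j$ because $F_j(h)\ge\theta^KQ_j(h)$. By (5),
$$\langle C_{J-1}(h^k_{J-1},0)\rangle_0\le G\,\theta^{-K/2}\langle Z_{J-1}\rangle_0\le\tfrac14.\tag{13}$$

**(4)** *The excess cost of the other steps.* For the step (11),
$$C_j(h,h')\le\sum_{\ell=h'+1}^hN_j(\ell)+e_j^k,\qquad e_j^k=(h-h'-1)^+\min\{Q_j(h),P_j(h')\}.\tag{14}$$
If $e_j^k>0$, then $s>1$, $h-h'-1\le s$ and $h-h'\le2s$. The last inequality gives $F_j(h)\le2F_j(h')$. By the monotonicity of $Q_j$ and $P_j$,
$$e_j^k\le\frac{F_j(h')}{2\theta^{k+1}}\min\Big\{1,\frac{P_j(h')}{Q_j(h)}\Big\}\le\frac12\sum_{\ell:\ \iota_j(\ell)>k}\theta^{\iota_j(\ell)-k-1}\min\{Q_j(\ell),P_j(\ell)\}.$$
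Give plan $k$ the weight $\pi_k=(1-\omega)\omega^k$. Summing a geometric series and using (10),
$$\sum_{k<K}\pi_ke_j^k\le\frac{1-\omega}{2(\omega-\theta)\theta^2}\sum_{\ell=1}^G\omega^{\iota_j(\ell)}\sum_{i\ge j}\theta^{i-j}\langle\Delta_i(\ell)\rangle_j.$$
Extend the plans to negative indices by $h_j^k=h_0^k$, and let
$$\Gamma=\sum_{\ell=1}^G\sum_{i=0}^{J+1}\big\langle\omega^{\iota_{i-2}(\ell)}\Delta_i(\ell)\big\rangle_0.$$
By (12), $\iota_{i-2}\le\iota_j+2$ for $j\le i$. Hence
$$\sum_{j\le J-2}\sum_{k<K}\pi_k\langle e_j^k\rangle_0\le\frac{1-\omega}{2(\omega-\theta)(1-\theta)\theta^2\omega^2}\,\Gamma\le\Gamma.\tag{15}$$

**(5)** *The savings.* Each plan passes each level $\ell$ exactly once. If this happens at step $j$, the level costs
$$N_j(\ell)=\Big\langle n_{J+2}(\ell)-\sum_{i\ge j+3}\Delta_i(\ell)\Big\rangle_j.$$
Whether it happens at step $j$ is determined on $j$-blocks. Writing $N^*=\sum_\ell\langle n_{J+2}(\ell)\rangle_0$, we obtain
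$$\Big\langle\sum_{j<J}\ \sum_{h^k_{j+1}<\ell\le h_j^k}N_j(\ell)\Big\rangle_0=N^*-\sum_{\ell,i}\big\langle\mathbf 1\{h_{i-2}^k<\ell\}\Delta_i(\ell)\big\rangle_0.\tag{16}$$
Moreover,
$$\sum_{k<K}\pi_k\mathbf 1\{h^k_{i-2}<\ell\}=\omega^{\iota_{i-2}(\ell)}-\omega^K,\qquad\sum_i\langle\Delta_i(\ell)\rangle_0\le1.$$
So the weighted sum of (16) is at most $(1-\omega^K)N^*-\Gamma+G\omega^K$, where $G\omega^K\le1/4$.

Adding (13) and (15), the weighted sum of the costs is at most $(1-\omega^K)N^*+1/2$. The weights total $1-\omega^K\ge3/4$, so some plan costs at most $N^*+1$. Jensen's inequality gives $N^*\le\sum_\ell\langle Y(\ell)^+\rangle_0$. ∎

### E. Cost bound

*Proof of Theorem 1:* When $z(t)\ge L_2$, road 1 is GREEN and $d(t)\ge a(t)$. Looking back to the last slot with $x_1<S$, we get, on every path,
$$x_1(t)\le S+\sigma+L_2.\tag{17}$$

For road 2, use the identity
$$\lambda(t)\big(d(t)-a(t)\big)=(G+1)\big(d(t)-a(t)\big)+\sum_{\ell=1}^G\big(m_t(\ell)-Y_t(\ell)^+\big).$$
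Sum it over a frame. By (3) and (17), the first term contributes at most $3(G+1)L_2\le L_0$. By Lemmas 2 and 3, the second has conditional mean at most $2L_0$. Rounding $rG\,c(t)$ to $\lambda(t)$ causes an error of at most $L_0$. Therefore
$$E\Big[\sum_{\text{frame}}c(t)\big(d(t)-a(t)\big)\ \Big|\ \text{past}\Big]\le\frac{4L_0}{rG}\le\frac{\varepsilon r}2L_0.\tag{18}$$

Put $\chi(t)=c(t)(d(t)-a(t))-\varepsilon r\in[-2,1]$. Equations (1)–(3) give
$$x_2(t)\le\sigma+\max_{s\le t}\sum_{s\le s'<t}\chi(s').$$
Let $\mu=\varepsilon r/2$, and let $\Sigma_n$ be the sum of $\chi$ over the last $n$ complete frames before $t$. By (18) and Azuma's inequality, for $q\ge0$,
$$P(\Sigma_n>qL_0)\le e^{-(q+n\mu)^2/(32n)}\le e^{-\mu q/16}e^{-n\mu^2/32}.$$
Sum over $n$, integrate over $q$, and allow for two incomplete frames. This gives
$$Ex_2(t)\le\sigma+2L_0+512\mu^{-3}L_0.$$
Since $(J+2)\log D=O(\log^2G)$, the theorem follows. ∎

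## IV. A Matching Lower Bound

We may assume $r\ge0.9$, because decreasing $r$ enlarges the admissible class. The traffic below does not depend on the controller. All estimates hold conditionally on its coins, so we treat the controller as deterministic. Throughout, $\varepsilon$ is sufficiently small.

The construction slows one road in successively longer stages and secretly stops its arrivals. A controller that serves the road after the arrivals stop wastes capacity on an old queue. A controller that never serves it loses when the slowdown turns out to be permanent.

### A. Traffic process

Set
$$\kappa=\varepsilon^{1/3},\qquad b=\big\lfloor\tfrac14\log_2\tfrac1\varepsilon\big\rfloor,\qquad\bar m=\big\lfloor\tfrac14\log_{100}\tfrac1\varepsilon\big\rfloor-1,\qquad\bar k=\bar mb,\qquad\tau_k=2^k\lfloor\sigma/10\rfloor.$$
For $0\le k\le\bar k$, *phase $k$* uses $m=\max\{1,\lceil k/b\rceil\}$ stages and the parameters
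$$T_0=\tau_0,\qquad T_l=2^{-(m-l)b}\tau_k\quad(1\le l\le m),$$
$$s_l=100^{\,l-m-1}\kappa,\qquad g_l=2^{l-1}s_0T_0,\qquad p_l=\frac{g_l}{s_lT_l}.$$
Thus $1\le T_{l+1}/T_l\le2^b$, $p_0=1/2$, $p_{l+1}\le p_l/50$ and $s_{m+1}=\kappa$.

The traffic maintains weights $w_1,w_2$, which are inverse base discharge rates. Let $V=w_1x_1+w_2x_2$ be the workload. An *episode* consists of a test followed by a reload.

**Test.** Choose a road $A$ uniformly, and call the other road $B$. Stage $l$ lasts $T_l$ slots, with
$$\beta_A=(1-s_l)/w_A,\qquad\beta_B=1/w_B,\qquad\alpha_i=\beta_iv_i.$$
The stage is *real* if $(v_A,v_B)=(1-\varepsilon,0)$ and *false* if $(v_A,v_B)=(0,1-\varepsilon)$. Independently draw $I\in\{-2,\ldots,m\}$ with $P(I\ge l)=p_l$ for $0\le l\le m$, and $P(I=-1)=p_m$.

- If $0\le I<m$, run real stages $1,\ldots,I$ and then false stage $I+1$.
- If $I=m$, run real stages $1,\ldots,m$ and then increase $w_A$ by $\kappa$.
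- If $I=-1$, run no stage and decrease $w_A$ by $\kappa$.
- If $I=-2$, do nothing.

**Reload.** For $\lceil3\sigma\rceil$ slots, use $\beta_i=1/w_i$, $v_i=(1-\varepsilon)/2$ and $\alpha_i=\beta_iv_i-\sigma/\lceil3\sigma\rceil\ge0$. In the last slot, add $\sigma$ further arrivals to each road. Afterwards, both queues are at least $\sigma-1\ge9S$.

A *sweep* resets both weights to $r^{-1/2}$ and performs a reload. It then runs phases $0,\ldots,\bar k$, where phase $k$ has $\nu_k=\lceil100\tau_k/g_0\rceil$ episodes. It ends with $\tau_{\bar k}$ slots in which $\alpha=v=0$ and $\beta_i=1$. If a weight leaves $[r^{-1/4},r^{-3/4}]$, the sweep is abandoned at the end of that episode.

The traffic is a sequence of independent sweeps. Its rates lie in $[r,1]$ and its weights in $[1,10/9]$. The partial sums of $\alpha_i-\beta_iv_i$ stay in $[-\sigma,0]$, so it is admissible.

The length $\Lambda$ of an episode in phase $k$ satisfies $\Lambda\le62\tau_k$ and
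$$E\Lambda\le60\tau_0+\sum_{l=1}^mp_{l-1}T_l\le(60+2^b)\tau_0.$$
Since $2^b\le\varepsilon^{-1/4}$ and $g_0\ge\varepsilon^{7/12}\tau_0/2$,
$$2\varepsilon E\Lambda\le g_0.\tag{19}$$

### B. Workload drift

**Lemma 4.** *Suppose an episode of phase $k$ starts with workload $V\ge8\tau_k$ and ends with workload $V'$. Let $X=\min\{V'/V-1,\ 2\kappa\}$. Given the past,*
$$X\ge-2\kappa,\qquad EX\ge g_0/V,\qquad EX^-\le2\kappa p_m.$$

*Proof:* Let $x_A,x_B$ be the initial contents, and let $\xi=\min\{x_A,x_B\}-S\ge T_0$. Let $l_*$ be the largest index with $T_{l_*}\le\xi$.

In a reload slot, the workload changes by at least $-\varepsilon$. In a slot of stage $l$, it changes by at least
$$-\varepsilon+s_l(u_A-v_A).\tag{20}$$
We condition on $A$. If the queues are equal, call queue 1 the shorter.

**Case (1):** *$A$ has the shorter queue.* Here $x_B\ge0.45V\ge3.6\tau_k$, so $x_B-S\ge3\tau_k$. The stages last at most $2\tau_k$ slots, and queue $B$ stays above $S$ during them.

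Let $R_l=\sum(1-u_A)$ over stage $l$ of the run with $I=m$, and let $R_0=0$. A run with $I=j$ agrees with this run through stage $j$. At that point, queue $A$ is at least $S+\xi+0.9R_j-\varepsilon\Lambda$.

For $0\le j<m$, the two runs give identical observations in stage $j+1$ until queue $A$ falls below $S$ in the false run. Hence the false stage gives road $A$ a GREEN time of at least $T_jf_j-\varepsilon\Lambda$, where
$$f_j=\min\{T_{j+1}-R_{j+1},\ \xi+0.9R_j\}/T_j.$$
For $I=m$, queue $A$ is at least $x_A+T_mf_m-\varepsilon\Lambda$ when its weight increases, where $f_m=0.9R_m/T_m$. By (20), on $\{I=j\}$ with $j\ge0$,
$$V'-V\ge s_{j+1}T_jf_j-\sum_{l=1}^js_lR_l+\kappa x_A\mathbf 1\{j=m\}-2\varepsilon\Lambda.\tag{21}$$
For $I<0$ we have, in either case,
$$V'-V\ge-\kappa x_A\mathbf 1\{I=-1\}-2\varepsilon\Lambda.\tag{22}$$
The terms $\pm\kappa x_A$ cancel in expectation.

Let $\Phi=\sum_{j=0}^mg_jf_j$. Put $\rho_l=R_l/T_l$ for $1\le l\le m$, with the conventions $\rho_0=1$ and $\rho_{m+1}=0$. The definitions give $f_j\ge(\rho_j-\rho_{j+1})^+/2$, so $\rho_l\le2\sum_{j\ge l}f_j$. Because $g_l$ doubles with $l$,
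$$g_l\rho_l\le2\Phi,\qquad\sum_lg_l\rho_l\le4\Phi.$$
If $\rho_{l_*}\ge1/2$, the first inequality gives $\Phi\ge g_{l_*}/4$. Otherwise $l_*\ge1$ and $f_{l_*-1}\ge1/2$, which gives the same bound.

Finally, $P(I=j)s_{j+1}T_j\ge50g_j$ and $p_ls_lR_l=g_l\rho_l$. Apart from $-2\varepsilon\Lambda$, the lower bound (21)–(22) therefore has mean at least $46\Phi\ge11g_{l_*}$.

**Case (2):** *$B$ has the shorter queue.* In a real slot of stage $l$, we have $w_Ad_A\le(1-s_l)(1-w_Bd_B)$. The workload therefore changes by at least $-\varepsilon-s_lw_Bd_B$.

Road $B$ has no arrivals during real stages, and $w_Bx_B\le2\xi$. Queue $A$ decreases by at most $\varepsilon$ per real slot. Thus, on $\{I=j\}$ with $j\ge0$,
$$V'-V\ge-\sum_{l=1}^js_l\min\{T_l,2\xi\}+\kappa x_A\mathbf 1\{j=m\}-2\varepsilon\Lambda.\tag{23}$$
Since $b\ge4$, the sum in (23) has mean
$$\sum_{l=1}^mg_l\min\{1,2\xi/T_l\}\le4g_{l_*}+4g_{l_*}\sum_{i\ge1}8^{-i}\le5g_{l_*}.$$

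Average the two cases and use (19). The lower bounds (21)–(23) have overall mean at least $3g_{l_*}-g_0\ge g_0$. Each lies in $[-2\kappa V,2\kappa V]$, so each also bounds $VX$ from below. Their negative parts have mean at most $\kappa p_mV+2g_m+g_0$. This is at most $2\kappa p_mV$, because $g_m=\kappa p_m\tau_k/100$. ∎

### C. Long-run cost

*Proof of Theorem 2:* Condition on the history before a sweep. In every episode covered by Lemma 4, multiply the positive part of $X$ by a factor in $(0,1]$ determined by the past. Choose this factor so that the resulting variable $\tilde X\le X$ has conditional mean exactly $g_0/V$. In other episodes, set $\tilde X=0$. Conditionally,
$$E\tilde X^2\le2\kappa E|\tilde X|\le10\kappa^2p_m.$$
Each weight is a martingale whose conditional variance per episode is at most $\kappa^2p_m$. Since $\tau_kp_m/g_0=100\cdot2^m/\kappa$,
$$\kappa^2\sum_k\nu_kp_m=O\big((\bar k+1)2^{\bar m}\kappa\big)\to0\qquad\text{as }\varepsilon\to0.$$
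By Doob's and Markov's inequalities, the following hold together with probability at least $1/2$:

- The sweep is not abandoned.
- All partial sums of $\tilde X-E[\tilde X\mid\text{past}]$ lie in $[-0.1,0.1]$.
- The sum of $\tilde X^2$ is at most $0.1$.

We have $\log(1+q)\ge q-q^2$ for $|q|\le1/2$. On this event, every stretch of episodes covered by Lemma 4 therefore satisfies
$$\log\frac{V_{\rm end}}{V_{\rm start}}\ge\sum\frac{g_0}V-0.3.\tag{24}$$

Phase $0$ starts with $V\ge2(\sigma-1)\ge16\tau_0$. Suppose phase $k$ starts with $V\ge16\tau_k$. By (24) and induction, all its episodes start with $V\ge8\tau_k$. If one of them starts with $V\ge64\tau_k$, then (24) shows that the phase ends with $V\ge32\tau_k$. Otherwise $\sum g_0/V\ge100/64$ over the phase, and (24) gives the same conclusion.

Thus the last phase ends with $V\ge32\tau$, where $\tau=\tau_{\bar k}$. The total backlog falls by at most one per slot, so it is at least $27\tau$ in each of the next $\tau$ slots. Given any past, the expected sum of the backlogs over a sweep is at least $27\tau^2/2$.

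Sweep lengths are bounded, independent and identically distributed. By (19), their mean is at most
$$61\tau+\sum_k\frac{101\tau_k}{2\varepsilon}\le\frac{135\tau}{\varepsilon}.$$
Wald's identity now gives
$$\liminf_{T\to\infty}\mathcal J_T\ge\frac{\varepsilon\tau}{10}\ge\frac{\varepsilon\sigma2^{\bar k}}{200}.$$
Finally,
$$\log2^{\bar k}=\frac{\log^2(1/\varepsilon)}{16\log100}-O\big(\log(1/\varepsilon)\big),$$
and $16\log100<80$. ∎

## V. Conclusions and Future Work

For a two-road intersection with variable discharge rates and bursts $\sigma\ge10S$, the minimax mean backlog of randomized quasi-dynamic control is $\sigma\exp(\Theta(\log^2(1/\varepsilon)))$. One threshold bit attains this order. Full visibility of both roads up to the thresholds, together with knowledge of the traffic law, does not improve it. Exact counts reduce the backlog to $O(\sigma/\varepsilon)$.

These are asymptotic statements. The constants in Section III are far too large for the controller to be used as it stands. The upper bound requires bounded bursts and traffic that does not react to the controller's coins. The lower bound uses nonstationary discharge rates, so it does not exclude good performance on simpler traffic, such as that simulated in [1]. The paper does not address upper bounds for more than two roads, lost time, or detectors whose distance from the stop line grows as $\varepsilon$ decreases.

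## References

[1] Y. Geng and C. G. Cassandras, "Quasi-dynamic traffic light control for a single intersection," arXiv:1308.0864, 2013.

[2] J. L. Fleck, C. G. Cassandras and Y. Geng, "Adaptive quasi-dynamic traffic light control," *IEEE Trans. Control Systems Technology*, 24(3), 2016.

[3] Y. Chen and C. G. Cassandras, "Scalable adaptive traffic light control over a traffic network including turns, transit delays, and blocking," arXiv:2404.17479, 2024.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 37(12), 1992.

[5] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transportation Research Part C*, 36, 2013.

[6] A. Al Asif, C. Tan, V. V. Gayah and H. Liu, "A review of max-pressure traffic signal control algorithms: State of the art and research opportunities," arXiv:2611.04029, 2026.

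[7] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data," *J. ACM*, 52(5), 2005.

[8] S. Lim, K. Jung and M. Andrews, "Stability of the Max-Weight protocol in adversarial wireless networks," arXiv:1201.3066, 2012.

[9] J. Huang, L. Golubchik and L. Huang, "Queue scheduling with adversarial bandit learning," arXiv:2303.01745, 2023.

[10] Haritha K. and C. Singh, "Lightweight max weight scheduling algorithms for wireless networks," Indian Institute of Science.

[11] A. Mohan, A. Gopalan and A. Kumar, "Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems," arXiv:2002.08141, 2020.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 32(1), 2002.

[13] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, 5(1), 2012.

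[14] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," *Proc. STOC*, 2024.

[15] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," *Proc. STOC*, 2024.

[16] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Computation Theory*, 5(3), 2013.

[17] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proc. FOCS*, 1992.
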